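\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Frelu}{\mathcal{F}_{\mathrm{ReLU}}}

\title{On the approximation rate of infinite-depth ResNets\\ and the logarithmic cost of scaling}
\author{Claude}
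\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the time that an infinite-depth ReLU ResNet with bounded weights needs to reach a smooth, strongly monotone map. In every dimension $d\ge2$, this time is at most \textit{logarithmic} in the derivatives and the conditioning of the map. It follows that every orientation-preserving $C^1$ diffeomorphism of the cube is approximated uniformly, with an error that decays \textit{exponentially} in time. Both orders are optimal in the worst case, and both fail in dimension one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A universal approximation theorem says what an architecture can represent, and an approximation rate says at what expense. This work is about rates for ResNets \cite{he2016} in their infinite-depth limit, where the network is the flow of a differential equation and depth becomes time \cite{chen2018}. Let $\cF$ be the set of vector fields on $\R^d$ that one block can compute with bounded weights. Let $\cA(T)$ be the set of finite compositions of flows of fields in $\cF$, of total duration at most $T$. For a map $f$ on the cube $Q=[-1,1]^d$, define
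\begin{align*}
\cost(f,\eps)=\inf\Big\{T:\ \sup_{Q}|\Phi-f|\le\eps\mbox{ for some }\Phi\in\cA(T)\Big\},\qquad \cost(f)=\lim_{\eps\to0}\cost(f,\eps)\,.
\end{align*}
For ReLU blocks, the duration also bounds the weight-decay penalty of the discretized network.\footnote{An Euler step $x\mapsto x+t\,a\,\sigma(w\cdot x+b)$ with $|a|,|w|,|b|\le1$ is a residual block whose squared weights sum to at most $3t$, once a factor $\sqrt t$ is placed on each layer.}

It is known that flows can approximate very general maps \cite{li2023,ruiz2023,agrachev2022,duan2025}. Much less is known about how long they take. Li, Lin and Shen \cite{li2023} obtain rates for $d=1$. Ruiz-Balet and Zuazua \cite{ruiz2023} give constructive bounds for approximation in $L^2$. They leave the minimal cost as an open problem, and also ask whether extra dimensions can reduce it. Later work in that line counts switches and neurons instead \cite{alvarez2024}.

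The closest work to ours is that of Cheng, Li, Lin and Shen \cite{cheng2026}, who pose the problem of estimating $\cost(f)$.\footnote{Their general theory is set on a compact manifold to which the fields are tangent. As in \cite{li2023,ruiz2023}, our fields live on $\R^d$ and the error is measured on $Q$.} They identify the cost with a geodesic distance, in which the length of a path is the time integral of a shallow-network norm of its velocity field. For a ReLU family on an interval they compute this distance: it is the total variation of $\log f'$. In higher dimension, they show that sufficiently smooth functions are reached in finite time if linear input and output maps are allowed. Their formula bounds the cost by the length of any given path. For the flow of a smooth field, that bound is linear in the derivatives of the field. For the flow of a Lipschitz field, it gives $\cost(f,\eps)\le\mathrm{poly}(1/\eps)$ after smoothing. We know of no better published bounds, so the following question remains:

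\begin{center}
\textit{In dimension $d\ge2$, how long must a flow run to approximate a diffeomorphism uniformly?}
\end{center}

The one-dimensional formula suggests a polynomial answer. A map of the interval with $K$ wiggles takes time of order $K$, because each wiggle is paid for separately.

We show that this picture is wrong as soon as $d\ge2$. Our starting point is an idea of Boix-Adser\`a \cite{boix2025}, who uses it to study low-rank bias. The residual blocks of a deep ResNet pay only the \textit{logarithm} of each singular value of a linear map. A network can therefore do its nonlinear work at a convenient scale and pay mainly for the change of scale. We apply this to one coordinate at a time. To add a complicated function of $x$ to $y$, we shrink $y$, add a tiny multiple of the function, and expand $y$ again.

This handles shears. It does not handle a map that changes $y$ by a complicated function of $y$ itself, since shrinking $y$ then raises the frequency of the function. The error is measured at every point, so we also cannot discard a small set or overwrite a coordinate. Most of the paper is devoted to overcoming these obstacles.

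In Section~\ref{sec:smooth}, we prove that smooth maps satisfying a positivity condition are reached in time logarithmic in their derivatives. In Section~\ref{sec:rough}, we deduce exponential rates for $C^1$ diffeomorphisms, Lipschitz flows and H\"older monotone maps. Both sections contain matching lower bounds for ReLU.

For the design of networks, these results mean that fine detail in the target requires little time and little weight norm. They do not make the number of layers small, since we place no bound on how often the weights change. Our constants depend on $d$, and we do not characterize all maps of finite cost.

\section{The cost of a smooth map is logarithmic in its derivatives}\label{sec:smooth}

We write $\|g\|_{C^j(K)}$ for the largest supremum over $K$ of a partial derivative of $g$ of order at most $j$, and we omit $K$ when it is the whole space. The Jacobian of $f$ is $Jf$, and the singular values of a matrix $A$ are $s_1(A)\ge\dots\ge s_d(A)$.

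\paragraph{Architecture} A \textit{control family} is a set $\cF=-\cF$ of vector fields on $\R^d$ with a common Lipschitz constant. The main example has one ReLU neuron $\sigma(t)=\max(0,t)$ per block:
\begin{align*}
\Frelu=\{x\mapsto a\,\sigma(w\cdot x+b):\ a,w\in\R^d,\ b\in\R,\ |a|,|w|,|b|\le1\}\,.
\end{align*}
Our upper bounds use only one property of the family.

\begin{definition}[Rich family]
Let $k\ge1$ be an integer. A control family $\cF$ is $k$-rich if there is $C_0$ such that every compactly supported $C^k$ field $v$ is, on $2Q$, a uniform limit of finite sums $\sum_jc_jv_j$ with $v_j\in\cF$ and $\sum_j|c_j|\le C_0\|v\|_{C^k}$.
\end{definition}

The family $\Frelu$ is $k$-rich for $k>d/2+2$, by a classical Fourier argument recalled in Appendix~\ref{app:details}. The unit ball of the Sobolev space $H^s$, used in shape analysis \cite{younes2010}, is $k$-rich for $d/2+1<s\le k$, as one sees by cutting off $v$ outside $3Q$. From now on $d$, $k$ and $\cF$ are fixed, and constants $C$ may depend on them.

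\paragraph{Targets} For $M\ge2$, let $\cP(M)$ be the set of $C^{k+1}$ maps $f:\R^d\to\R^d$ such that
\begin{align*}
|f(0)|\le M,\qquad \|Jf\|_{C^k}\le M,\qquad\mbox{every leading principal minor of $Jf$ is everywhere at least }1/M\,.
\end{align*}
Suppose that the symmetric part of $Jf$ is at least $\mu I$, where $0<\mu\le1$. Then each leading block has positive determinant and singular values at least $\mu$, so the minors are at least $\mu^d$. The last condition therefore covers gradients of strongly convex functions, and maps $\id+u$ with $\Lip(u)<1$. It also covers triangular maps whose diagonal derivatives are bounded below.

\begin{theorem}[Logarithmic cost]\label{thm:main}
Let $d\ge2$ and let $\cF$ be $k$-rich. Every $f\in\cP(M)$ with $f(Q)\subseteq Q$ satisfies
\begin{align}\label{eq:upper}
\cost(f)\le C\log M\,.
\end{align}
More generally, $\cost(f)\le Cm\log M$ if $f=f_m\circ\dots\circ f_1$ with $f_j\in\cP(M)$, each $f_j\circ\dots\circ f_1$ maps $Q$ into $MQ$, and $f(Q)\subseteq Q$.

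Conversely, let $\cF=\Frelu$. For every $C^2$ map $f$ on $Q$, every $x\in Q$, and every segment $\ell\subseteq Q$ with unit direction $e$,
\begin{align}\label{eq:lower}
\cost(f)\ge\sum_{i=1}^d|\log s_i(Jf(x))|\qquad\mbox{and}\qquad\cost(f)\ge\log\Big(\frac12\int_\ell|\partial_e^2f|\Big)\,.
\end{align}
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}, after drawing two consequences. The first concerns the flow of a smooth field. Following the field directly takes time proportional to its $C^k$ norm. In fact only its Lipschitz constant has to be paid for linearly.

\begin{corollary}[Cost of a smooth flow]\label{cor:flow}
Let $d\ge2$ and let $\cF$ be $k$-rich. Let $f$ be the time-one map of a continuous time-dependent field with $\Lip(v_t)\le L$ and $\|v_t\|_{C^{k+1}}\le M$, where $M\ge2$. If $f(Q)\subseteq Q$, then $\cost(f)\le C(1+L)\log M$.
\end{corollary}
\begin{proof}
Cut $[0,1]$ into $m=\lfloor3L\rfloor+1$ equal intervals, with flow maps $f_1,\ldots,f_m$. In operator norm, $\|Jf_j-I\|\le e^{1/3}-1<1/2$. Each higher derivative of the flow, up to order $k+1$, solves a linear equation with coefficient $Jv_t$ and a source that is polynomial in the lower derivatives and the derivatives of $v_t$. By induction and Gr\"onwall's inequality, $f_j\in\cP(M^C)$. Trajectories from $Q$ stay in $(1+M)Q$, so Theorem~\ref{thm:main} applies.
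\end{proof}

In the plane the factor $1+L$ cannot be removed, by a winding argument in the spirit of \cite{freedman1988}. Identify $\R^2$ with $\mathbb C$ and let $f(z)=ze^{iN\theta(|z|)}$, where $\theta$ is smooth, equals $1$ on $[0,1/4]$, and vanishes on $[1/2,\infty)$. Here $L,M=O(N)$. Under $1$-Lipschitz fields, the argument of $\Phi_t(r)-\Phi_t(0)$ turns at speed at most $1$. At time $T$ its continuous lift therefore varies by at most $2T$ over $r\in[1/4,1/2]$, and so $\cost(f)\ge N/2$ for $\Frelu$. We do not know whether the factor is needed when $d\ge3$.

The second consequence is that \eqref{eq:upper} is sharp, and that one extra coordinate can reduce the cost exponentially. This holds even though the extra coordinate must be returned unchanged.

\begin{corollary}[One dimension versus two]\label{cor:wiggle}
Let $\cF=\Frelu$, let $K\ge2$ be an integer, and let $f_K(x)=x+\frac{\sin(\pi Kx_1)}{2\pi K}e_1$. For $0<\eps\le1/(4\pi K)$,
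\begin{align*}
&\cost(f_K,\eps)\ge2(K-1)/\pi&&\mbox{if }d=1,\\
&\log((K-1)/\pi)\le\cost(f_K,\eps)\le\cost(f_K)\le C\log K&&\mbox{if }d\ge2.
\end{align*}
Hence for $d\ge2$ and $k>d/2+2$, the largest cost of a map $f\in\cP(M)$ with $f(Q)\subseteq Q$ is $\Theta(\log M)$ as $M\to\infty$.
\end{corollary}
\begin{proof}
We have $f_K(Q)=Q$ and $f_K\in\cP(CK^k)$, which gives the upper bound. Now let $\Phi\in\cA(T)$ be within $\eps$ of $f_K$, and consider the $2K$ points $\frac{j+1/2}{K}e_1$ with $-K\le j<K$. Between consecutive points, the first coordinate of $f_K$ has difference quotients alternating between $1\pm\frac1\pi$. Those of $\Phi$ are therefore alternately at least $1+\frac1{2\pi}$ and at most $1-\frac1{2\pi}$. There are $2K-2$ alternations, so parts (b) and (c) of Lemma~\ref{lem:lower} below give the two lower bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

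The lower bounds come from quantities that grow slowly from block to block. The upper bound is a construction, and takes most of the work.

\medskip\noindent\textbf{Lower bound}. Part (a) of the next lemma adapts the singular value argument of \cite{boix2025}. Part (c) is the mechanism behind the one-dimensional results of \cite{li2023,cheng2026}.

\begin{lemma}\label{lem:lower}
Let $\cF=\Frelu$ and $\Phi\in\cA(T)$.
\begin{itemize}
\item[(a)] Almost everywhere, $\det J\Phi>0$ and $\sum_i|\log s_i(J\Phi)|\le T$.
\item[(b)] If $p_0,\ldots,p_N$ are consecutive points on a line with spacing $\delta$, then $\sum_{j=1}^{N-1}|\Phi(p_{j+1})-2\Phi(p_j)+\Phi(p_{j-1})|\le2\delta e^T$.
\item[(c)] If $d=1$, then $\log\Phi'$ is a step function of total variation at most $T$.
\end{itemize}
\end{lemma}
\begin{proof}
The time-$t$ flow of one neuron has Jacobian $I$ on one side of a hyperplane and $\exp(taw^\top)$ on the other. When $d=1$, it adds one jump of size at most $t$ to $\log\Phi'$. This proves (c).

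For (a), we use the inequality $\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B)$, a case of the Gel'fand--Naimark theorem \cite[Theorem III.4.5]{bhatia1997}. Applied to $AB$ and to its inverse, it shows that $S(A)=\sum_i|\log s_i(A)|$ satisfies $S(AB)\le S(A)+S(B)$. The symmetric part of $aw^\top$ has nuclear norm at most $1$, so $S(\exp(taw^\top))\le t+O(t^2)$. Subdividing time removes the error term, and summing over the blocks gives (a).

For (b), let $(\Delta u)_j=\sum_i(u_i-u_j)$, summed over the neighbors $i$ of $j$ in the path $0,\ldots,N$, and let $V(u)=\sum_j|(\Delta u)_j|$. Let $u$ be scalar. Convexity gives $(\Delta\sigma(u))_j\ge1_{u_j>0}(\Delta u)_j$, so the negative part of $\Delta\sigma(u)$ is at most that of $\Delta u$. Both sequences sum to zero, and hence $V(\sigma(u))\le V(u)$. If $p(t)$ is the sequence of points at time $t$, it follows that $V(p(t))\le V(p(0))+\int_0^tV(p(s))\,ds$. Since $V(p(0))=2\delta$, Gr\"onwall's inequality gives (b).
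\end{proof}

Suppose that $f$ is a uniform limit on $Q$ of maps in $\cA(T)$. Part (b) passes to the limit. Dividing by $\delta$ and letting $\delta\to0$ gives the second bound in \eqref{eq:lower}. Part (a) is equivalent to $\|\wedge^jJ\Phi\|^2\le e^T\det J\Phi$ for $j=0,\ldots,d$, in operator norm. This is a closed convex condition on the minors of $J\Phi$. The maps are $e^T$-Lipschitz, and minors converge weak-$*$ along uniformly convergent sequences with bounded Lipschitz constants \cite{ball1977}. So $Jf$ satisfies the same condition, which is the first bound in \eqref{eq:lower}.

\medskip\noindent\textbf{Upper bound}. We first replace the cost by a quantity that does not mention $\cF$.

\begin{definition}[Moves and price]
A move on a compact set $K\subseteq\R^d$ is one of the following.
\begin{itemize}
\item A scaling $x\mapsto Dx$, with $D$ positive and diagonal. Its price is $\sum_i|\log D_{ii}|$.
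\item The time-one map of a compactly supported field $v_t$, continuous in $t$ with values in $C^k$, whose trajectories from $K$ lie in $Q$ at all times. Its price is $\int_0^1\|v_t\|_{C^k}\,dt$.
\end{itemize}
The price $P(F;K)$ is the infimal total price of a finite sequence of moves whose composition equals $F$ on $K$. Each move acts on the image of $K$ under the earlier ones.
\end{definition}

The price is monotone in $K$. It satisfies $P(G\circ F;K)\le P(F;K)+P(G;F(K))$ and $P(F^{-1};F(K))=P(F;K)$.

\begin{lemma}\label{lem:price}
If $\cF$ is $k$-rich and $F(Q)\subseteq Q$, then $\cost(F)\le C\,P(F;Q)$.
\end{lemma}
\begin{proof}
Merge consecutive scalings, which does not increase the price. Each scaling $D$ now maps a subset of $Q$ into $Q$. The path $D^tx$ stays in $Q$, because each coordinate moves monotonically. So $D$ can be replaced by the flow of $(\log D)x$, cut off outside $2Q$, at a constant factor in price. Thus $F$ is the flow of one time-dependent field whose trajectories from $Q$ stay in $Q$.

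Approximate this field by one that is piecewise constant in time. On each time interval, use richness to replace it by a sum $\sum_jc_jv_j$ that is uniformly close on $2Q$. By Gr\"onwall's inequality the trajectories change arbitrarily little, and so remain in $2Q$. By the Lie--Trotter formula, the time-$t$ flow of $\sum_jc_jv_j$ is a locally uniform limit of maps in $\cA(t\sum_j|c_j|)$.
\end{proof}

The next lemma turns an accurate approximation into an exact representation.

\begin{lemma}\label{lem:correct}
There is $c_0>0$ with the following property. Let $R\ge1$, let $F$ be a $C^k$ diffeomorphism of $\R^d$, and let $G$ be a $C^k$ map on $3RQ$ with $\|F^{-1}\circ G-\id\|_{C^k(3RQ)}\le c_0R^{-k}$. Then $P(F;RQ)\le P(G;3RQ)+C\log(3R)$.
\end{lemma}
\begin{proof}
Let $E=F^{-1}\circ G$. Let $u$ be the map $x\mapsto E(3Rx)/(3R)-x$, multiplied by a cutoff that equals $1$ on $\frac23Q$ and is supported in the interior of $Q$. Then $\|u\|_{C^k}\le Cc_0$. For small $c_0$, the maps $\id+tu$ with $0\le t\le1$ are diffeomorphisms that preserve $Q$ and move points by at most $1/3$. They are generated by the field $u\circ(\id+tu)^{-1}$, whose $C^k$ norm is at most $1$. Hence $H(x)=3R\,(\id+u)^{-1}(x/3R)$ has price at most $1+2d\log(3R)$ on $RQ$. It maps $RQ$ into $2RQ$, and $E\circ H=\id$ on $RQ$. So $F=G\circ H$ on $RQ$.
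\end{proof}

To check the hypothesis of this lemma we use the chain rule. If $\|G-F\|_{C^k(K)}\le1$ and the cube $K'$ contains $F(K)$ and $G(K)$, then
\begin{align}\label{eq:chain}
\|F^{-1}\circ G-\id\|_{C^k(K)}\le C\,\|F^{-1}\|_{C^{k+1}(K')}\,(1+\|F\|_{C^k(K)})^k\,\|G-F\|_{C^k(K)}\,.
\end{align}

Polynomial losses are harmless inside a logarithm. To avoid tracking exponents, we let all objects depend on an integer $n\to\infty$, which we usually suppress. The first notion below is a variant of Colombeau's moderate sequences \cite{colombeau1984}.

\begin{definition}[Tame and cheap]
A sequence $g=(g_n)$ of smooth maps between Euclidean spaces is tame if, for all $A$ and $j$, its $C^j$ norm on the cube of radius $n^A$ is at most $n^{O(1)}$. Let $\cG$ be the group of tame sequences of diffeomorphisms of $\R^d$ with tame inverses. An element $F\in\cG$ is cheap if $P(F_n;n^AQ)=O(\log n)$ for every $A$.
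\end{definition}

Tameness is preserved by sums, products, compositions, derivatives and integration in one variable. It is also preserved by real powers of a function that is at least $n^{-O(1)}$ on each cube $n^AQ$. We will use three further facts.
\begin{itemize}
\item[(F1)] The cheap elements form a subgroup of $\cG$, which contains the scalings by factors between $n^{-O(1)}$ and $n^{O(1)}$. This follows from the properties of $P$ listed above.
\item[(F2)] Let $F\in\cG$. Suppose that for all $A,B$ there are maps $G_n$ with $P(G_n;n^AQ)=O(\log n)$ and $\|G_n-F_n\|_{C^k(n^AQ)}\le n^{-B}$. Then $F$ is cheap. This follows from Lemma~\ref{lem:correct} and \eqref{eq:chain}.
\item[(F3)] A tame sequence $F$ of diffeomorphisms lies in $\cG$ if, on each cube $n^AQ$, we have $|F^{-1}|\le n^{O(1)}$ and $|\det JF|\ge n^{-O(1)}$. This follows from Cramer's rule and the chain rule.
\end{itemize}

The heart of the proof is the following statement.

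\begin{proposition}\label{prop:vertical}
Let $d\ge2$. If $F\in\cG$ changes only one coordinate, and is increasing in that coordinate, then $F$ is cheap.
\end{proposition}

Several devices in its proof are familiar. Step 1 is the relation that makes translations exponentially distorted in the Baumslag--Solitar group; see \cite{calegari2006} for distortion in diffeomorphism groups. Step 3 starts from the compute-and-uncompute swap of reversible computation. Steps 4 and 6 use staggered grids, as in Kolmogorov's superposition theorem \cite{kolmogorov1957}.

\begin{proof}
Write points as $(x,z,y)\in\R^{d-2}\times\R\times\R$, where $y$ is the coordinate that changes. Call a map \textit{vertical} if it has the form $(x,z,y)\mapsto(x,z,\phi(x,z,y))$ with $\partial_y\phi>0$, and identify it with $\phi$. Vertical maps compose as functions of $y$, with $(x,z)$ as parameters. By (F3), a tame $\phi$ lies in $\cG$ if, for each $A$, the bound $\partial_y\phi\ge n^{-O(1)}$ holds for $|x|,|z|\le n^A$ and all $y$. Let $\tau_c(y)=y+c$. Fix a smooth $\gamma:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

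\medskip\textit{Step 1: Shears}. We claim that $y\mapsto y+g(x,z)$ is cheap for every tame $g$. Given $R=n^A$, scale $(x,z)$ by $1/R$ and $y$ by $\eta=n^{-H}$. In the new coordinates the map adds $\eta g(Rx,Rz)$ to $y$. Consider the field with this $y$-component, cut off outside $2Q$. For a large constant $H$ it has $C^k$ norm at most $1$, and its trajectories from the scaled cube stay in $Q$. Flow along it and undo the scaling. The total price is $O(\log n)$.

\medskip\textit{Step 2: Multipliers}. We claim that $y\mapsto m(x,z)y$ is cheap if $m>0$ and both $m$ and $1/m$ are tame. Given $A$, let $\lambda$ be a power of $n$ with $\lambda\ge4\max(m,1/m)$ on $n^AQ$. The map
\begin{align*}
h(y)=\frac{\lambda y}{1+(\lambda-1)y}
\end{align*}
is the time-$\log\lambda$ flow of $\dot y=y(1-y)$ on $[0,1]$. After scaling $(x,z)$, we see that it has price $O(\log n)$ on $[-n^A,n^A]^{d-1}\times[0,1]$.

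We use a shear to select the point at which $h$ has slope $m$. Let $g=(\sqrt{\lambda/m}-1)/(\lambda-1)$. Then $g$ and $h(g)=g\sqrt{\lambda m}$ are tame, and $1/\lambda\le g\le1/2$ on $n^AQ$. For $\eta=n^{-H}$ with $H$ large, we have $g+\eta y\in[0,1]$ on $n^AQ$. So the map
\begin{align*}
y\mapsto\frac{h(g+\eta y)-h(g)}{\eta}=\frac{my}{1+\eta qy},\qquad\mbox{where }q=(\lambda-1)\sqrt{m/\lambda},
\end{align*}
has price $O(\log n)$ on $n^AQ$: it consists of two scalings, two shears and $h$. Its $C^k$ distance to $my$ there is at most $\eta n^{O(1)}$, with an exponent independent of $H$. The claim follows from (F2). Steps 1 and 2 apply equally to the other coordinates.

\medskip\textit{Step 3: Maps that ignore $z$}. We claim that a vertical map $\psi\in\cG$ that does not depend on $z$ is cheap. Let $\bar\psi$ be its inverse. We suppress $x$, and primes denote derivatives in $y$. Put $\eta=n^{-H}$ and $Y=\psi(y)+\eta z$, and act on the pair $(y,z)$ as follows:
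\begin{align*}
(y,z)\mapsto(y,\eta z)\mapsto(y,Y)\mapsto(y-\bar\psi(Y),Y)\mapsto(Y,\bar\psi(Y)-y)\mapsto\Big(Y,\frac{\bar\psi(Y)-y}{\eta\bar\psi'(Y)}\Big)\,.
\end{align*}
The first arrow is a scaling, and the next two are shears. The fourth is a quarter turn, which is a product of three linear shears. The last is a multiplier as in Step 2, since $1/\bar\psi'=\psi'\circ\bar\psi$ is tame. So the composition is cheap. It equals
\begin{align*}
(y,z)\mapsto\Big(\psi(y)+\eta z,\ \ \frac{z}{\bar\psi'(\psi(y)+\eta z)}\int_0^1\bar\psi'(\psi(y)+s\eta z)\,ds\Big)\,.
\end{align*}
This expression is tame as a function of $(x,z,y,\eta)$, and at $\eta=0$ it is $(\psi(y),z)$. Its $C^k$ distance to that map on $n^AQ$ is thus at most $\eta n^{O(1)}$, with an exponent independent of $H$. Again (F2) applies.

\medskip\textit{Step 4: Looking up $z$ on a grid}. Let $\delta=n^{-H}$ and $i\in\{0,1\}$. Consider the grid $z_j=(j+i/2)\delta$ with $j\in\Z$, and let $S_i$ be the set of points within $\delta/3$ of it. Fix a smooth $1$-periodic function $\kappa$ with $\kappa(s)=s$ for $|s|\le1/3$, and put
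\begin{align*}
\xi_i(z)=\delta\,\kappa(z/\delta-i/2),\qquad\zeta_i(z)=z-\xi_i(z)\,.
\end{align*}
For $z\in S_i$, the point $\zeta_i(z)$ is the nearest grid point. We claim that for every vertical $\psi\in\cG$ and every power $R$ of $n$, there is a cheap vertical map $\hat\psi$ with
\begin{align}\label{eq:lookup}
\hat\psi(x,z,y)=\psi(x,\zeta_i(z),y)\qquad\mbox{whenever }z\in S_i\mbox{ and }|\zeta_i(z)|,|y|\le R\,.
\end{align}
To build it, we lay the maps $\psi(x,z_j,\cdot)$ side by side along the $y$-axis. Let $y_j=4Rz_j/\delta$ and
\begin{align*}
\Psi(x,y)=y+\int_0^y\sum_{j:\,|z_j|\le R}\gamma\Big(\frac{s-y_j}{R}\Big)\big(\partial_y\psi(x,z_j,s-y_j)-1\big)\,ds\,.
\end{align*}
The summands have disjoint supports. So $\partial_y\Psi$ is everywhere a convex combination of $1$ and a value $\partial_y\psi(x,z_j,s)$ with $|z_j|\le R$ and $|s|\le2R$. Hence $\Psi\in\cG$, and $\Psi$ is cheap by Step 3. With $r(z)=4R\zeta_i(z)/\delta$, set
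\begin{align*}
\hat\psi(x,z,y)=\Psi(x,y+r(z))-\Psi(x,r(z))+\psi(x,\zeta_i(z),0)\,.
\end{align*}
This is $\Psi$ composed with two shears, so it is cheap. If $\zeta_i(z)=z_j$ then $r(z)=y_j$, and \eqref{eq:lookup} follows.

Two defects remain. The map $\hat\psi$ sees only a rounded value of $z$, and it is wrong in the gaps between the intervals of $S_i$. The next two steps repair these defects.

\medskip\textit{Step 5: Correcting the rounding to order $k$}. Let $\chi\in\cG$ be vertical, write $\chi_z=\chi(x,z,\cdot)$, and let $R$ be a power of $n$. Introduce a new real parameter $\xi$. We construct a factorization
\begin{align}\label{eq:jets}
\chi_{z+\xi}=W_{z,\xi}\circ\rho_{z,\xi},\qquad\mbox{with }\rho_{z,\xi}(y)=y+O(\xi^{k+1})\mbox{ as }\xi\to0\mbox{ for }(x,z,y)\in RQ\,.
\end{align}
Here $W_{z,\xi}$ is a product of $4k+1$ factors. Each factor is either a vertical element of $\cG$ that does not depend on $\xi$, or a translation by a polynomially bounded multiple of a power of $\xi$. In particular $W$, $\rho$ and their inverses are tame in $(x,z,\xi,y)$.

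Start with $\rho^{(1)}=\chi_z^{-1}\circ\chi_{z+\xi}$, which is the identity at $\xi=0$. Suppose that $\rho^{(p)}(y)=y+O(\xi^p)$ on $RQ$. Let $w(x,z,y)$ be the coefficient of $\xi^p$ in the Taylor expansion of $\rho^{(p)}$, multiplied by a tame cutoff that equals $1$ on $RQ$ and vanishes outside $2RQ$. Put
\begin{align*}
\Lambda=1+\sup|w|,\qquad\psi(x,z,y)=\int_0^y\frac{ds}{\Lambda+w(x,z,s)},\qquad E_p=\tau_{-\Lambda\xi^p}\circ\psi^{-1}\circ\tau_{\xi^p}\circ\psi\,.
\end{align*}
Then $\psi\in\cG$. Since $1/\partial_y\psi=\Lambda+w$, we have $E_p(y)=y+\xi^pw+O(\xi^{2p})$. So $\rho^{(p+1)}=E_p^{-1}\circ\rho^{(p)}$ equals $y+O(\xi^{p+1})$ on $RQ$. After $k$ rounds, \eqref{eq:jets} holds with $W_{z,\xi}=\chi_z\circ E_1\circ\dots\circ E_k$ and $\rho=\rho^{(k+1)}$. Nothing in this step depends on $\delta$.

\medskip\textit{Step 6: Cancelling the errors in the gaps}. We claim that $\Theta=\chi\circ\tau_c\circ\chi^{-1}$ is cheap for every vertical $\chi\in\cG$ and every number $0\le c\le n^{O(1)}$. The idea is that a conjugate of $\tau_0$ is the identity, however wrong the conjugating map may be.

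Fix $A$. Choose a power $R$ of $n$ such that $(x,z,\chi_z^{-1}(y)+t)$ lies in the interior of $RQ$ for all $(x,z,y)\in n^AQ$ and $t\in[0,c]$. Take $W$ and $\rho$ from Step 5, and define
\begin{align*}
\Gamma_{\xi,t}=W_{z-\xi,\xi}\circ\tau_t\circ W_{z-\xi,\xi}^{-1}=\chi_z\circ\rho_{z-\xi,\xi}^{-1}\circ\tau_t\circ\rho_{z-\xi,\xi}\circ\chi_z^{-1}\,.
\end{align*}
By \eqref{eq:jets} and the choice of $R$, the map $\Gamma_{\xi',c-t}\circ\Gamma_{\xi,t}$ agrees with $\Theta$ to order $k$ at $\xi=\xi'=0$. So for $(x,z,y)\in n^AQ$ and $t\in[0,c]$, Taylor's formula with integral remainder gives
\begin{align}\label{eq:taylor}
\Gamma_{\xi',c-t}\circ\Gamma_{\xi,t}(y)-\Theta(y)=\sum_{p=0}^{k+1}\xi^p(\xi')^{k+1-p}\,D_p(x,z,y,\xi,\xi',t)\,,
\end{align}
where the functions $D_p$ are tame.

Only now do we choose $\delta=n^{-H}$. Fix a smooth $1$-periodic function $\omega:\R\to[0,1]$ that equals $1$ on $[-\frac16,\frac16]$ and $0$ on $[\frac13,\frac23]$. Let $t_0(z)=c\,\omega(z/\delta)$ and $t_1(z)=c-t_0(z)$. Then $t_i$ vanishes outside $S_i$.

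For $i\in\{0,1\}$, form $\hat W_i$ from the product $W$ as follows. Replace each factor $\psi$ that does not depend on $\xi$ by the map $\hat\psi$ of Step 4, and replace $\xi$ by $\xi_i(z)$ in the translations. By Steps 1 and 4, $\hat W_i$ is cheap. Therefore so is
\begin{align*}
G_i=\hat W_i\circ\tau_{t_i(z)}\circ\hat W_i^{-1}\,.
\end{align*}
The intermediate values that occur in evaluating $W_{\zeta_i,\xi_i}\circ\tau_{t_i}\circ W_{\zeta_i,\xi_i}^{-1}$ on $n^AQ$ are at most $n^{O(1)}$. Take the radius in Step 4 larger than all of them and than $|\zeta_i|$. Then
\begin{align*}
G_i=\Gamma_{\xi_i(z),t_i(z)}\qquad\mbox{on all of }n^AQ\,.
\end{align*}
Indeed, for $z\in S_i$ this follows from \eqref{eq:lookup}, and for $z\notin S_i$ both sides are the identity.

So $G_1\circ G_0-\Theta$ is the right side of \eqref{eq:taylor} at $(\xi,\xi',t)=(\xi_0(z),\xi_1(z),t_0(z))$. For $j\ge0$, the $j$th derivative of $\xi_i$ is $O(\delta^{1-j})$ and that of $t_0$ is $O(c\,\delta^{-j})$. Hence a derivative of order $j\le k$ of the difference is at most $\delta^{k+1-j}n^{O(1)}$, and
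\begin{align*}
\|G_1\circ G_0-\Theta\|_{C^k(n^AQ)}\le\delta\,n^{O(1)}\,.
\end{align*}
The exponent does not depend on $H$, because the $D_p$ do not. By (F2), $\Theta$ is cheap.

\medskip\textit{Step 7: General vertical maps}. Let $\phi\in\cG$ be vertical, let $R=n^A$, and let $c=4R$. Define
\begin{align*}
\chi(x,z,y)=y+\int_0^y\gamma\Big(\frac{s-c}{R}\Big)\big(\partial_y\phi(x,z,s-c)-1\big)\,ds\,.
\end{align*}
As in Step 4, $\chi\in\cG$. For $|y|\le R$ we have $\chi(x,z,y)=y$ and $\chi(x,z,y+c)=\phi(x,z,y)+g(x,z)$, where $g=\chi(x,z,c)-\phi(x,z,0)$ is tame. So $\phi=\tau_{-g}\circ\chi\circ\tau_c\circ\chi^{-1}$ on $RQ$. By Steps 1 and 6, $P(\phi;RQ)=O(\log n)$.
\end{proof}

It remains to split the target into maps that change one coordinate. This factorization is classical, and was used for invertible networks in \cite{teshima2020}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
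Take any sequence $f_n\in\cP(n)$. Let $g_n$ be the mollification of $f_n$ at scale $n^{-H}$. Then $g$ is tame, and $\|g_n-f_n\|_{C^k}\le Cn^{1-H}$. For large $H$, the leading principal minors of $Jg_n$ are at least $1/(2n)$.

Let $F^i$ be the map whose first $i$ coordinates are those of $g$, and whose other coordinates are those of the identity. Then $\det JF^i$ is the $i$th leading minor of $Jg$, so $\|(JF^i)^{-1}\|\le n^{O(1)}$ on all of $\R^d$. Hadamard's theorem states that a $C^1$ map of $\R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. Together with (F3), it gives $F^i\in\cG$. The map $F^i\circ(F^{i-1})^{-1}$ changes only coordinate $i$ and has positive determinant, so it is cheap by Proposition~\ref{prop:vertical}. Since $F^0=\id$, the map $g=F^d$ is cheap.

By Hadamard's theorem again, $f_n$ is a diffeomorphism. The $C^{k+1}$ norms of $f_n$ and $f_n^{-1}$ on each cube $n^AQ$ are at most $n^{O(1)}$, with exponents independent of $H$. For large $H$, Lemma~\ref{lem:correct} and \eqref{eq:chain} therefore give $P(f_n;nQ)=O(\log n)$.

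To make this uniform, let $p(M)=\sup_{f\in\cP(M)}P(f;MQ)\in[0,\infty]$. Applying the above to a sequence with $P(f_n;nQ)\ge\min(p(n)/2,n)$ shows that $p(n)=O(\log n)$. Since $p$ is nondecreasing, $p(M)\le C\log M$ for all $M\ge2$. Subadditivity of the price and Lemma~\ref{lem:price} now give the bound $Cm\log M$.
\end{proof}

\section{Rough maps and the exponential rate of approximation}\label{sec:rough}

We turn to targets with little smoothness. Their cost can be infinite, so the question is how $\cost(f,\eps)$ grows as $\eps\to0$.

\paragraph{Targets} Call $f:\R^d\to\R^d$ an \textit{$(L,\alpha)$-monotone map}, where $0<\alpha\le1$, if $|f(0)|\le L$ and
\begin{align*}
\langle f(x)-f(x'),x-x'\rangle\ge0\mbox{ for all }x,x',\qquad|f(x)-f(x')|\le L|x-x'|^\alpha\mbox{ for }|x-x'|\le1\,.
\end{align*}
Examples are H\"older gradients of convex functions, which arise in optimal transport, and all residual blocks $\id+u$ with $\Lip(u)\le1$. These maps need not be injective.

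\begin{theorem}[Exponential rate]\label{thm:rate}
Let $d\ge2$ and let $\cF$ be $k$-rich. Let $f:Q\to Q$ be the restriction of a composition of $m$ maps that are $(L,\alpha)$-monotone. Then
\begin{align*}
\cost(f,\eps)\le C\log(1/\eps)\qquad\mbox{for all }0<\eps\le1/2\,,
\end{align*}
where $C$ depends only on $\cF,d,k,m,L,\alpha$.
\end{theorem}
\begin{proof}
Write $f=f_m\circ\dots\circ f_1$. For $\delta\le1/2$, let $g_j$ be the mollification of $f_j$ at scale $\delta$, plus $\delta\cdot\id$. Mollification preserves monotonicity, so the symmetric part of $Jg_j$ is at least $\delta I$. Also $\|Jg_j\|_{C^k}\le C\delta^{-k-1}$. Hence $g_j\in\cP(\delta^{-C})$.

The partial compositions of the $f_j$, and those of the $g_j$, map $Q$ into a cube that does not depend on $\delta$. On that cube $|g_j-f_j|\le C\delta^\alpha$. By induction and the H\"older condition, $g=g_m\circ\dots\circ g_1$ is within $\eta=C\delta^{\alpha^m}$ of $f$ on $Q$. So $g/(1+\eta)$ maps $Q$ into $Q$, and is within $(1+\sqrt d)\eta$ of $f$. By Theorem~\ref{thm:main}, its cost is at most $C\log(1/\delta)$. Taking $\delta$ to be a large enough power of $\eps$ finishes the proof.
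\end{proof}

\begin{corollary}[Lipschitz flows and $C^1$ diffeomorphisms]\label{cor:diffeo}
Let $d\ge2$ and let $\cF$ be $k$-rich. Suppose that $f:Q\to Q$ is either
\begin{itemize}
\item the restriction of the time-one map of a continuous field on $[0,1]\times\R^d$ that is uniformly Lipschitz in space, or
\item an injective $C^1$ map with $\det Jf>0$ on $Q$.
\end{itemize}
Then there are $c,C>0$, depending on $f$, such that $\inf_{\Phi\in\cA(T)}\sup_Q|\Phi-f|\le Ce^{-cT}$ for all $T$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:rate}, it suffices to write $f$ on $Q$ as a finite composition of maps $\id+u$ with $\Lip(u)\le1/2$. In the first case, subdivide time.

In the second case we follow \cite{bartlett2018}. By compactness there is $\mu>0$ with $|f(x)-f(x')|\ge\mu|x-x'|$ on $Q$. Let $f_t(x)=(f(tx)-f(0))/t$ for $0<t\le1$, and let $f_0(x)=Jf(0)x$. These maps satisfy the same lower bound. Since $Jf_t(x)=Jf(tx)$ is uniformly continuous in $(t,x)$, the map $f_t-f_s$ is $(\mu/2)$-Lipschitz on $Q$ when $|t-s|$ is small. Then $f_t\circ f_s^{-1}-\id$ is $(1/2)$-Lipschitz on $f_s(Q)$, and Kirszbraun's theorem extends it to $\R^d$ with the same constant. Finally, $f$ is a translate of $f_1$, and a matrix of positive determinant is a product of matrices close to $I$.
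\end{proof}

\subsection{Dependence on the dimension and the activation}

We close with the worst-case rate over a fixed class. It shows that neither the hypothesis $d\ge2$ nor richness can be dropped. Let $\cN$ be the set of maps $f=\id+u$ with $\Lip(u)\le1/2$ and $f(Q)\subseteq Q$, and let $T(\eps)=\sup_{f\in\cN}\cost(f,\eps)$. Let $\cF_{\tanh}$ be defined like $\Frelu$, with $\tanh$ in place of $\sigma$.

\begin{theorem}[Worst-case time]\label{thm:minimax}
As $\eps\to0$,
\begin{align*}
T(\eps)&=\Theta(\log(1/\eps))&&\mbox{for }\Frelu\mbox{ and }d\ge2,\\
T(\eps)&=\Omega(1/\eps)&&\mbox{for }\Frelu\mbox{ and }d=1,\\
T(\eps)&=\Omega(\eps^{-d/(2d+2)})&&\mbox{for }\cF_{\tanh}\mbox{ and }d\ge1.
\end{align*}
\end{theorem}
\begin{proof}
\textbf{Upper bound}. The maps in $\cN$ are $(L,1)$-monotone with $L=\max(3/2,\sqrt d)$, so Theorem~\ref{thm:rate} applies uniformly.

\textbf{Lower bounds}. The maps $f_K$ of Corollary~\ref{cor:wiggle} lie in $\cN$. Taking $K=\lfloor1/(4\pi\eps)\rfloor$ gives both bounds for $\Frelu$. The bound for $\cF_{\tanh}$ is a counting argument, given in Appendix~\ref{app:details}.
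\end{proof}

\appendix

\section{Deferred details on the ReLU and tanh families}\label{app:details}

\textit{The ReLU family is rich}. The argument goes back to \cite{barron1993,breiman1993}. Multiply $v$ by a cutoff that equals $1$ on $2Q$ and is supported in $3Q$, and extend the product with period $2\pi$. For $k>d/2+2$, the Cauchy--Schwarz inequality and Parseval's identity show that its Fourier coefficients satisfy
\begin{align*}
\sum_{\nu\in\Z^d}(1+|\nu|^2)|\hat v(\nu)|\le C\|v\|_{C^k}\,.
\end{align*}
Each real Fourier mode is a vector times $p(w\cdot x)$, where $|w|=1$ and $\|p\|_{C^2}\le1+|\nu|^2$. Let $r=2\sqrt d$. For $|t|\le r$, Taylor's formula gives
\begin{align*}
p(t)=p(-r)\sigma(1)+p'(-r)\sigma(t+r)+\int_{-r}^rp''(s)\sigma(t-s)\,ds\,.
\end{align*}
Since $\sigma(t-s)=r\sigma(t/r-s/r)$, Riemann sums express the mode on $2Q$ as a uniform limit of sums of admissible neurons, with total coefficient at most $C(1+|\nu|^2)$. Summing over $\nu$ proves that $\Frelu$ is $k$-rich.

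\medskip\textit{The lower bound for tanh in Theorem~\ref{thm:minimax}}. We compare covering numbers, in the manner of \cite{kolmogorov1959}. Since $|\tanh\zeta|\le1$ for $|\mathrm{Im}\,\zeta|\le\pi/4$, every field in $\cF_{\tanh}$ is holomorphic and bounded by $1$ on the tube $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<\pi/4\}$. So every map in $\cA(1/4)$ extends holomorphically to $\{|\mathrm{Im}\,z|<1/2\}$, where it moves points by at most $1/4$.

Let $T\ge1$ and $\eta\le1/2$. Cover $(T+2)Q$ by $O(T^d)$ cubes, small enough that the Taylor series of these maps converge geometrically on each. Truncate the series at degree $O(\log(1/\eta))$ and round the coefficients. This shows that $\cA(1/4)$ contains an $\eta$-net, for the uniform norm on $(T+2)Q$, whose cardinality has logarithm $O(T^d\log^{d+1}(1/\eta))$.

A map in $\cA(T)$ is a composition of $m=\lceil4T\rceil$ maps in $\cA(1/4)$. Each is $e^{1/4}$-Lipschitz, and any $m$ of them keep $Q$ inside $(T+2)Q$. Replacing each by a point of the net thus changes the composition by at most $me^{m/4}\eta$ on $Q$. Taking $\eta=\eps/(me^{m/4})$, we obtain an $\eps$-net for $\cA(T)$ on $Q$ whose cardinality has logarithm
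\begin{align*}
O\big(T^{d+1}(T+\log(1/\eps))^{d+1}\big)\,.
\end{align*}

On the other hand, $Q$ contains $\Omega(\eps^{-d})$ disjoint balls of radius $6\eps$. On each ball, add to the first coordinate of the identity a cone of height $\pm3\eps$. This gives $2^{\Omega(\eps^{-d})}$ maps in $\cN$ at mutual distance $6\eps$. If each is within $\eps$ of $\cA(T)$, then each is within $2\eps$ of a different point of the net. Therefore $(T+\log(1/\eps))^{2d+2}=\Omega(\eps^{-d})$, and so $T=\Omega(\eps^{-d/(2d+2)})$.

\end{document}
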